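# Round Down, Solve, Shrink

Claude

*Autonomous unpublished manuscript*

## A Short Proof of the Prearrangement Theorem for Uncertain Linear Programs

**Abstract.** Suppose that the uncertain coefficients of a packing linear program lie in known positive intervals, and that all but a constant number of them will stay within a factor $1+\epsilon/4$ of their lower bounds. A theorem of Kenyon and Sellmann says that polynomially many solutions can be computed in advance so that, once the few exceptions are revealed, a feasible solution within a factor $1+\epsilon$ of the optimum is found in sublinear time.

We give a shorter proof that uses one rounding rule and one array. It achieves the factor $(1+\epsilon/4)^3$, which is at most $1+\epsilon$ for $\epsilon\le 2\sqrt{13}-6\approx 1.21$. This condition is implicit in the original argument, and we show that the theorem is false without it. The new proof therefore covers every $\epsilon$ for which the theorem holds.

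## 1 Introduction

A plant manager has the whole weekend to plan Monday's production. Only on Monday morning, however, does she learn that one machine is running slowly and that one product has jumped in price, and by then there is no time to optimize. She would like to spend the weekend compiling a catalogue of plans. It should be small, it should contain a good plan for whatever happens, and that plan should be easy to find. Kenyon and Sellmann [6] call such a catalogue a *prearrangement*. Their main theorem provides one for packing linear programs with positive uncertain coefficients, only a constant number of which change substantially.

**Related Work:** Robust linear programming, which goes back to Soyster [9], prepares one solution for all scenarios. Finite adaptability [2] prepares several. El Housni and Goyal [3] show that, for two-stage robust linear problems, polynomially many static solutions may do little better than one. These models measure the worst-case objective value, whereas a prearrangement has to compete with the optimum of each scenario.

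Guarantees of the latter kind are studied in parametric optimization, often by means of geometric grids like those of Papadimitriou and Yannakakis [8]. Helfrich et al. [4] round the parameters of an objective function down to such a grid. Nemesch et al. [7] treat a single parameter in the right hand side, and they use uniform scaling to trade constraint violation for objective value.

The only earlier proof of the prearrangement theorem that we know is the one in [6]. It enumerates three index sets and three lists of exponents, and it defines a rounded program by seven cases. The selected entries of the matrix and the objective are rounded up, those of the right hand side are rounded down, and the remaining uncertain matrix entries are inflated. The rounded programs are then counted and arranged in a search tree.

**Contribution:** We keep the overall plan of [6], which is to presolve rounded programs and to compare optima by scaling. Two changes remove most of the construction.

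First, we do not ask that solutions of the rounded program be feasible for the true one. This requirement is what forces different coefficients to be rounded in different directions. We round *every* coefficient down and shrink the solution afterwards. Matrix, right hand side and objective then obey the same inequality, and the rounded program is automatically one of the admissible scenarios.

Second, we round by keeping leading binary digits. A rounded program is then a string of $\ell$ bits, and this string is the address of its solution. The table has $2^\ell$ entries and a lookup takes $O(\ell)$ steps. No enumeration of index sets, logarithms to base $1+\epsilon/4$, or search tree is needed.

The tools themselves are standard. Scaling is the usual way to repair a slightly infeasible packing solution (see, e.g., [10]), the rounding is floating-point truncation, and tabulating a function on all short bit strings is the "Four Russians" device [1]. Our contribution is to combine them into a shorter proof. We also determine, by a separate argument, the exact range of $\epsilon$ in which the theorem is true.

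## 2 Uncertain Linear Programs

We recall the setting of [6]. All data, including $\epsilon$, are rational, and $k\in\mathbb N$ is a constant. Logarithms are to base 2. We identify the linear program (LP)

$$\max\ p\cdot x\quad\text{s.t.}\quad Ax\le b,\ \ x\ge 0,$$

where $A$ is an $m$ by $n$ matrix, with its list of coefficients $P=(A,b,p)$. Inequalities between such lists, and multiples of them, are taken coefficient by coefficient.

**Definition 1 ($\epsilon$-approximation).** *A vector $x$ is* within a factor $\alpha$ *for $P$ if it is feasible for $P$ and $\alpha\, p\cdot x\ge p\cdot y$ for every feasible $y$. When $\alpha=1+\epsilon$, we call $x$ an* $\epsilon$-approximation.

**Definition 2 (Uncertain Linear Program and Prearrangement).** *Given $\underline P\le\overline P$, the set of all $P$ with $\underline P\le P\le \overline P$ is an* uncertain linear program (ULP). *Each coefficient $c$ thus ranges over an interval $[\underline c,\overline c]$, whose lower end is its* default value. *A* prearrangement *with parameter $\epsilon$ for a set of LPs is a collection of rational vectors that contains an $\epsilon$-approximation for each of them.*

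**Definition 3 (Range-positive).** *A ULP is* range-positive *(with respect to $A$, $b$ and $p$) if every coefficient has either $\underline c>0$ or $\underline c=\overline c=0$.*

**Definition 4 (Bounded Uncertainties).** *Given $\delta>0$, a coefficient is* marginal *if $c\le\underline c+\delta|\underline c|$, and* exceptional *otherwise. A* ULP with $k$-$\delta$-bounded uncertainties *is the set $S_{BLP}$ of those members of a ULP in which each of $A$, $b$ and $p$ has at most $k$ exceptional coefficients. We call its elements* scenarios.

In a range-positive ULP, the vector $0$ is always feasible, and all scenarios have their zeros in the same places. A scenario is unbounded exactly when some variable has a zero column and a positive objective coefficient. In that case the same variable makes every scenario unbounded, and there is nothing to approximate. We set this case aside, so every scenario has a rational optimal solution.

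As the logarithmic lookup bound of [6] also requires, an arithmetic operation counts as one step, and a lookup returns a reference to a stored vector. The size $|X|$ of a table $X$ is its number of entries.

**Theorem 1.** *Let $\epsilon>0$ and $r=1+\epsilon/4$. Let $S_{BLP}$ be a range-positive ULP with $k$-$\epsilon/4$-bounded uncertainties and finite optima. Let $N$ be its input size, and let $C$ be the largest ratio $\overline c/\underline c$, where $0/0=1$. By solving one LP of $S_{BLP}$ per entry, we can compute a table $X$ of size*

$$|X|\le (mn)^{2k}\,\bigl(8\,(1+4/\epsilon)\log 2C\bigr)^{3k}.$$

*Given the positions and values of the exceptional coefficients of a scenario $P$, we can find in time $O(\log N+\log(1+1/\epsilon))$ an entry of $X$ that is within a factor $r^3$ for $P$.*

*In particular, if $\epsilon\le\epsilon_0:=2\sqrt{13}-6$, this entry is an $\epsilon$-approximation and $X$ is a prearrangement with parameter $\epsilon$.*

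**Proof:** Let $s=\lceil\log(1+4/\epsilon)\rceil$. Call a number *short* if it has the binary form $2^e\cdot 1.d_1\ldots d_s$ for an integer $0\le e\le\log C$. Truncating any $t\in[1,C]$ to its $s+1$ leading digits gives a short number $t'$ with

$$1\le t'\le t\le(1+2^{-s})\,t'\le r\,t'. \tag{1}$$

**Prearrangement:** A *key* is a bit string made of $3k$ fixed-width fields, $k$ for each of $A$, $b$ and $p$. A field holds a position and a short number. The key describes the LP obtained from $\underline P$ by multiplying, for each field, the coefficient at that position by that number. A string that does not describe a scenario is taken to stand for $\underline P$.

Let $X$ be an array indexed by all bit strings of the key length. For each of them, compute an optimal solution $x'$ of its LP and store $x'/r$.

**Solution Lookup:** For each exceptional coefficient $c$ of $P=(A,b,p)$, fill one field with its position and the truncation of $c/\underline c$. This ratio lies in $[1,C]$ by range-positivity. Fill the unused fields with any position and the number 1. Return the entry of $X$ at this key.

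**Correctness:** The LP $P'=(A',b',p')$ described by this key satisfies

$$\underline P\le P'\le P\le rP'. \tag{2}$$

For exceptional coefficients this is (1). For all others, $P'$ has the default value and (2) is the definition of marginal. Since $P'$ lies between $\underline P$ and the scenario $P$, it is a scenario too. The lookup therefore returns $x=x'/r$, where $x'$ is optimal for $P'$.

By (2), dividing by $r$ turns a feasible solution of either program into a feasible solution of the other. Indeed, for $x'$ and for any $y$ feasible for $P$,

$$A(x'/r)\le A'x'\le b'\le b,\qquad A'(y/r)\le Ay/r\le b/r\le b'.$$

Thus $x$ is feasible for $P$, and the optimality of $x'$ gives

$$p\cdot y\ \le\ r^2\,p'\cdot(y/r)\ \le\ r^2\,p'\cdot x'\ \le\ r^3\,p\cdot x. \tag{3}$$

Finally, $r^3\le1+\epsilon$ is equivalent to $\epsilon^2+12\epsilon\le16$, that is, to $\epsilon\le\epsilon_0$.

**Complexity:** The length of a key is

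$$\ell=k\bigl(\lceil\log mn\rceil+\lceil\log m\rceil+\lceil\log n\rceil\bigr)+3k\bigl(\lceil\log\log 2C\rceil+s\bigr),$$

and $|X|=2^\ell$ obeys the stated bound. A lookup makes at most $3k$ divisions and finds each exponent and each digit string by bisection, using stored powers of two. This costs $O(1)$ steps per bit of the key. Since $m$, $n$ and $\log C$ are $O(N)$, we have $\ell=O(\log N+\log(1+1/\epsilon))$. $\square$

The lookup remains sublinear even if the answer has to be copied out. A basic optimal solution has at most $\min(m,n)\le\sqrt{mn}$ nonzero coordinates, while the ULP has more than $mn$ coefficients.

Theorem 1 of [6] is stated for every $\epsilon>0$, although the last step of inequality (3) in that paper needs $(1+\epsilon/4)^3\le1+\epsilon$. We now show that no proof can avoid this condition, because the factor $r^3$ is the best that a table of polynomial size can guarantee. As in the lower bound of [6, Theorem 2], the idea is that any one vector serves only an exponentially small fraction of the scenarios.

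**Theorem 2.** *Fix $k\in\mathbb N$, $\epsilon>0$, $r=1+\epsilon/4$ and $1\le\alpha<r^3$. For every $m$ there is a range-positive ULP with $k$-$\epsilon/4$-bounded uncertainties, finite optima, $m$ constraints, $O(m)$ variables and $C=r$, such that any set containing a vector within a factor $\alpha$ for every scenario has size $2^{\Omega(m)}$.*

*In particular, for each $\epsilon>\epsilon_0$, prearrangements of polynomial size need not exist.*

**Proof:** Since $\alpha<r^3$, we can fix a positive integer $d$ for which

$$\gamma:=\frac{r^2d}{d+1}-\frac{\alpha\,(d+r)}{r\,(d+1)}>0.$$

Consider the ULP

$$\max\ \sum_{i=1}^m\sum_{j=1}^d p_{ij}x_{ij}\quad\text{s.t.}\quad \sum_{j=1}^d a_{ij}x_{ij}\le b_i\ \ (1\le i\le m),\qquad x\ge0,$$

in which every $a_{ij}$, $b_i$ and $p_{ij}$ ranges over $[1,r]$, and all other matrix entries are fixed at 0. No coefficient can be exceptional, so every member of this ULP is a scenario.

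Choose a random scenario by drawing $\sigma_1,\dots,\sigma_m$ independently and uniformly from $\{0,\dots,d\}$. Row $i$ starts with $b_i=1$ and with $a_{ij}=r$, $p_{ij}=1$ for all $j$. If $\sigma_i=j\ge1$, we change three of these values to $a_{ij}=1$ and $p_{ij}=b_i=r$. The rows share no variables, so the optimum is $\sum_i v_i$, where $v_i=r^2$ if $\sigma_i\ge1$ and $v_i=1/r$ otherwise.

Fix a vector $x\ge0$, and let $w_i=\sum_jp_{ij}x_{ij}$ and $Z_i=v_i-\alpha w_i$. The $Z_i$ are independent. The vector $x$ is within a factor $\alpha$ exactly when it is feasible and $\sum_iZ_i\le0$. In that event we say that $x$ *succeeds*.

Call row $i$ *heavy* if $\sum_jx_{ij}>1/r$, and *light* otherwise. Let $h$ be the number of heavy rows, and put $\theta=\gamma/(2\gamma+2\alpha r^2)$.

- Suppose that $h\ge\theta m$. A heavy row is violated when $\sigma_i=0$, so $x$ succeeds with probability at most $(d/(d+1))^{\theta m}$.

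- Suppose that $h<\theta m$. Each $p_{ij}$ has mean $(d+r)/(d+1)$, so a light row has $E[Z_i]\ge\gamma$. It also has $0\le w_i\le1$, and hence $Z_i\in[-\alpha,r^2]$. Let $Z$ be the sum of the $Z_i$ over the light rows, so that $E[Z]\ge\gamma(m-h)$.

  If $x$ succeeds, then feasibility gives $w_i\le r^2$ in every heavy row, and so $Z\le\alpha r^2h$. It follows that
  $$E[Z]-Z\ \ge\ \gamma m-(\gamma+\alpha r^2)\,h\ \ge\ \gamma m/2.$$
  Hoeffding's inequality [5] states that a sum of at most $m$ independent variables, each confined to an interval of length $L$, falls at least $u>0$ below its mean with probability at most $\exp(-2u^2/(mL^2))$. Thus $x$ succeeds with probability at most $\exp\bigl(-\gamma^2m/(2(\alpha+r^2)^2)\bigr)$.

In both cases the probability is at most $2^{-\eta m}$, where $\eta>0$ depends only on $r$ and $\alpha$. By the union bound, a set in which some vector always succeeds has at least $2^{\eta m}$ elements. For the last claim take $\alpha=1+\epsilon$, which is less than $r^3$ when $\epsilon>\epsilon_0$. $\square$

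## 3 Practical Considerations

Several variants discussed in [6] can be read directly off the proof of Theorem 1. If the positions that may become exceptional are known beforehand, with at most $k$ in each of $A$, $b$ and $p$, then the keys need no position bits. The factor $(mn)^{2k}$ then disappears from the size of the table.

If the presolved LPs are solved only within a factor $\beta$, the middle step of (3) loses that factor and nothing else changes. The guarantee becomes $\beta r^3$.

For feasible range-positive covering programs, $\min p\cdot x$ subject to $Ax\ge b$ and $x\ge0$, we use the same keys and store $x=rx'$. By (2) we have $Ax\ge rb'\ge b$, and $A'(ry)\ge Ay\ge b'$ for every $y$ feasible for $P$. Hence $p\cdot x\le r^2p'\cdot x'\le r^3p'\cdot y\le r^3p\cdot y$.

Truncation also keeps the numbers small. Each presolved LP differs from $\underline P$ in at most $3k$ coefficients, and each of these grows by only $O(\log C+s)$ bits.

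## 4 Conclusions

For range-positive programs with bounded uncertainties, the theorem of Kenyon and Sellmann follows from two facts. Every scenario $P$ satisfies $P'\le P\le rP'$ for a scenario $P'$ that is described by logarithmically many bits. An optimal solution of $P'$, divided by $r$, is then within a factor $r^3$ for $P$. No table of polynomial size guarantees a smaller constant factor, so with $r=1+\epsilon/4$ the theorem holds precisely for $\epsilon\le2\sqrt{13}-6$.

We have not tried to minimize the table, and many of its entries coincide. We leave open whether the factor $(mn)^{2k}$ in its size can be reduced substantially when the exceptional positions are unknown.
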